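# A Short Proof of the High-Threshold Approximation for Drift-Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Grivol, Halaburda and Tuzhilin (2026) approximate the response-time distribution of a single-boundary Drift-Diffusion Model (DDM) with bounded, time-dependent drift by a closed-form integral. They derive this high-threshold approximation from a boundary-crossing theorem of Cuzick. We prove it in about a page, using the strong Markov property, Fatou's lemma and Fubini's theorem. The argument requires no known crossing formula, change of measure or Gaussian tail estimate. It applies to every measurable drift bounded by $M$. For a threshold $u>2Ma$, it bounds the relative error up to time $a$ by $4Ma/(u-2Ma)$.

## 1. Introduction

The moment at which a person acts depends on the information that arrives while they deliberate. A DDM describes that moment as the first time noisy evidence reaches a threshold (Ratcliff, 1978). Notifications and other outside signals make the drift of the evidence vary with time, and the response time then generally has no explicit distribution.

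The main theorem of Grivol et al. (2026) gives an explicit substitute when the threshold is high. It is printed there as Theorem 3.2 and also referred to as Theorem 3.1. Their likelihood and their analysis of nudge timing rest on it. Since its proof passes the main work to Cuzick (1981), it is useful to have an argument that can be checked in full.

Our contributions are the following:

1. We give a self-contained proof of the whole theorem. One identity shows that the response time has a density and expresses the approximation error. One inequality then bounds that error from both sides.

2. The same argument gives an explicit error bound that holds for densities, is uniform in the last reset time, and allows discontinuous drifts.

## 2. Background and Previous Work

In a single-boundary *Go/No-Go* model (Gomez et al., 2007), an action is observed only when the evidence reaches the threshold. Subtracting the accumulated drift turns this into the passage of Brownian motion through a curve. A bounded drift gives a Lipschitz curve, which has corners where the drift jumps.

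The formula of Grivol et al. is the *tangent approximation* for this curve, introduced by Strassen (1967) and Daniels (1974). See Lerche (1986) for its theory and Liang (2026) for recent alternatives.

### 2.1. Related work

Three kinds of argument bear on the theorem: (a) extremes of Gaussian processes, (b) comparison with straight lines and (c) integral equations.

First, Cuzick (1981) develops crossing asymptotics for stationary Gaussian processes and transfers them to Brownian motion through the Ornstein–Uhlenbeck process. His Brownian estimate is stated for continuously differentiable boundaries. Bai et al. (2017) treat general Gaussian processes with a trend. We use none of this theory.

Second, Downes & Borovkov (2008, Theorems 3.1 and 3.8), extending Borovkov & Novikov (2005), bound first-passage densities for Lipschitz boundaries. Their bounds imply the theorem and its rate, so we claim novelty only for the proof. Theirs is the most direct published route we know that covers every bounded drift.

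Even when specialized to Brownian motion, that route needs the line-crossing formulas for both the motion and its bridge. It estimates the probability of crossing during $(s,s+h)$ by splitting an integral at distance $h^{1/4}$ from the boundary, applying Mills' inequality and letting $h\to0$. The argument is then repeated for the lower bound. Comparison with lines can be streamlined, but it takes the solution of the constant-drift problem as input. Our proof needs none of these steps, and it recovers that solution as a by-product.

Third, our ingredients come from the integral-equation literature, which is the closest in method.

- Equation (7) below is classical; see Park & Schuurmann (1976) and Peskir (2002), who traces the idea to Schrödinger.
- Inequality (6) is the easy half of an equation of Fortet (1943) and Durbin (1971). Jaimungal et al. (2009, Section 2.1) also obtain it by Fatou's lemma.
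- For differentiable boundaries, (8) and (10) are known Volterra equations of the second kind (Ferebee, 1982; Buonocore et al., 1987; Durbin & Williams, 1992). Using such an equation to study the tangent approximation goes back at least to Ferebee.

Our simplification lies in how these ingredients are combined. We apply the fundamental theorem of calculus separately for each value of the hitting time and then average, so neither a smooth boundary nor a prior existence theorem for the density is needed. For bounded drift, the resulting kernel is at most a constant times Fortet's kernel, so no equation has to be solved or iterated.

## 3. Model

We use the model of Grivol et al. (2026). The notation of the proof is collected in Table 1 of Appendix A.

The external signal $X$ is deterministic, so we abbreviate the drift $\mu(X(s),s)$ to $\mu(s)$. The evidence starts at $0$ and follows

$$dZ_s=\mu(s)\,ds+dB_s, \tag{1}$$

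where $B$ is a standard Brownian motion with filtration $(\mathcal F_s)$. Whenever $Z$ reaches the threshold $u>0$, it is reset to $0$. The successive reaction times are $\tau^1,\tau^2,\ldots$, possibly infinite, and $\tau^0=0$. They cannot accumulate in finite time, because the continuous path $B_s+\int_0^s\mu$ rises by $u$ from one to the next. We write $\tau_t$ for the last of these times in $[0,t]$.

Grivol et al. assume that **(A1)** $\mu$ is Riemann integrable and **(A2)** $|\mu|<M$. We need only that $\mu$ is Lebesgue measurable and $|\mu|\le M$.

### 3.1. Main Approximation Result

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For a reset at time $r$ and for $s>r$, put

$$f(s)=\frac{u-\int_r^s\mu(v)\,dv}{\sqrt{s-r}},\qquad 
g(s)=\left[\frac{f(s)}{2(s-r)}-f'(s)\right]\phi(f(s)). \tag{2}$$

The derivative exists almost everywhere. With $r=\tau_t$, the function $g$ is the integrand in equation (4) of Grivol et al.

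**Theorem 3.1.** *Let $\mu$ be measurable with $|\mu|\le M$, and let $0\le r\le t<a<\infty$. For every $u>2Ma$,*

$$\left|\frac{P(\tau^k\in[t,a]\mid \tau^{k-1}=r)}{\int_t^a g(s)\,ds}-1\right|\le\frac{4Ma}{u-2Ma}. \tag{3}$$

*Moreover, if $\tau^k$ denotes the first reaction after $t$, then*

$$\frac{P(\tau^k\in[t,a]\mid \tau_t=r)}{\int_t^a g(s)\,ds}\longrightarrow1\qquad\text{as }u\to\infty, \tag{4}$$

*uniformly in $r\in[0,t]$ and in the drift.*

The two displays cover both readings of the conditioning in the original theorem. In (3) the process is restarted at the last reaction, as in the original proof. In (4) we also use the information that no reaction occurred in $(r,t]$.

The proof is in Appendix A. Its idea is to let the evidence run on after the first hit, without a reset. With zero drift, it would then lie above the threshold with probability exactly $1/2$. With bounded drift, this probability starts at $1/2$ and changes at a rate of at most $3M/2$ times the conditional density of the evidence at the threshold. On average, that density is at most the unconditional Gaussian density there, which is smaller than $g$ by a factor of order $u$.

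The following refinement takes a few more lines and is not needed for the theorem.

**Proposition 3.2.** *In (3), the constant $4$ can be replaced by $2$. If the drift is constant, $g$ is the exact density of the next reaction time after a reset at $r$.*

*Remark* 3.3 (Finite window). The window is finite in Grivol et al., and it must be. For $r=0$ and $\mu(s)=-1/(2\sqrt{1+s})$, formula (2) gives $g(s)\sim\phi(1)/(2s)$ as $s\to\infty$. Hence $\int_t^\infty g=\infty$ for every $u$.

## 4. Conclusion

The high-threshold approximation follows from conditioning on the first hit in two Gaussian quantities: the density of the evidence at the threshold and its mass above the threshold. The only property of the drift that enters the estimate is its bound $M$. The resulting error bound also shows that a threshold is high enough whenever it is large compared with $Ma$, the greatest distance the drift alone can cover during the window.

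## Impact Statement

This work concerns the proof of an existing approximation. Its error bound may help practitioners judge when that approximation is reliable.

## A. Proofs

*Table 1.* Notation, with the last reset placed at time $0$

| Symbol | Description |
|---|---|
| $m(s)=\int_0^s\mu(v)\,dv$ | Accumulated drift |
| $Y_s=B_s+m(s)$ | Evidence without resets |
| $T=\inf\{s:Y_s=u\}$ | First hitting time, possibly infinite |
| $q(s)=\phi(f(s))/\sqrt s$ | Density of $Y_s$ at $u$ |

*Proof of Theorem 3.1.* By the strong Markov property at $\tau^{k-1}$, we may move the time origin to $r$. This preserves the bound on the drift and can only decrease $a$, so it suffices to prove (3) for $r=0$. Since $f'(s)=-\mu(s)/\sqrt s-f(s)/(2s)$, we have, almost everywhere,

$$g(s)=\Big(\frac{u-m(s)}{s}+\mu(s)\Big)q(s),\qquad 
\frac{d}{ds}\,2\Phi(-f(s))=g(s)+\mu(s)q(s). \tag{5}$$

On the event $\{T<s\}$ define

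$$\bar\mu_s=\frac{m(s)-m(T)}{s-T},\qquad D_s=\frac{m(s)-m(T)}{\sqrt{s-T}},\qquad K_s=\frac{\phi(D_s)}{\sqrt{s-T}},$$

and set all three to $0$ elsewhere. Note that $|\bar\mu_s|\le M$.

By continuity, $Y_s>u$ forces $T<s$. On $\{T<s\}$, the strong Markov property says that, given $\mathcal F_T$, the variable $Y_s-u$ is normal with mean $m(s)-m(T)$ and variance $s-T$. It therefore has density $K_s$ at $0$ and is positive with probability $\Phi(D_s)$. We use each of these facts once.

**Density at the threshold.** As $n\to\infty$, the nonnegative variables $nP(u<Y_s\le u+1/n\mid\mathcal F_T)$ tend almost surely to $K_s$, and their expectations tend to $q(s)$. Fatou's lemma gives

$$E[K_s]\le q(s). \tag{6}$$

**Mass above the threshold.** For every $b>0$,

$$2\Phi(-f(b))=2P(Y_b>u)=E\big[2\Phi(D_b);\,T<b\big]. \tag{7}$$

The function $2\Phi(-f(s))$ tends to $0$ as $s\downarrow0$. Its derivative, given by (5), is bounded on $(0,b]$.

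For fixed $T$, the function $2\Phi(D_s)$ tends to $1$ as $s\downarrow T$, because $|D_s|\le M\sqrt{s-T}$. Its derivative is almost everywhere $(2\mu(s)-\bar\mu_s)K_s$. This is at most $3M/\sqrt{s-T}$ in absolute value, a bound whose integral over $(T,b)$ is at most $6M\sqrt b$.

Both functions are locally Lipschitz to the right of their starting points. The fundamental theorem of calculus and Fubini's theorem therefore turn (7) into

$$\int_0^b\big(g(s)+\mu(s)q(s)\big)\,ds=P(T<b)+\int_0^bE\big[(2\mu(s)-\bar\mu_s)K_s\big]\,ds .$$

Since $b$ is arbitrary, the law of $T$ on $(0,\infty)$ has the density

$$p(s)=g(s)+\mu(s)q(s)-E\big[(2\mu(s)-\bar\mu_s)K_s\big]. \tag{8}$$

**The error.** By (5), $g\ge(u/a-2M)\,q>0$ almost everywhere on $(0,a]$. Hence (6) and (8) give

$$|p-g|\le Mq+3Mq\le\frac{4Ma}{u-2Ma}\,g\qquad\text{a.e. on }(0,a]. \tag{9}$$

Integrating over $[t,a]$ proves (3).

**Conditioning on $\tau_t$.** Return to the original time origin, and let $\nu_r$ be the law of the next reaction after a reset at $r$. Let $\tau^k$ be the first reaction after $t$. For Borel sets $A\subset[0,t]$ and $C\subset(t,\infty]$, the strong Markov property at each $\tau^j$ gives

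$$P(\tau_t\in A,\ \tau^k\in C)=\sum_{j\ge0}E\big[\nu_{\tau^j}(C);\,\tau^j\in A\big].$$

Comparing $C=(t,a]$ with $C=(t,\infty]$ shows that the conditional probability in (4) is $\nu_r((t,a])/\nu_r((t,\infty])$. The numerator is the probability in (3), since $\nu_r$ has no atom at $t$. The denominator is at least $P(\max_{s\le t}B_s<u-Mt)$, which tends to $1$ and depends on neither $r$ nor $\mu$. This proves (4). $\square$

*Proof of Proposition 3.2.* Again take $r=0$. On $\{T<s\}$ we have $K_s\ge\phi(M\sqrt s)/\sqrt{s-T}$, so (6) shows that $(s-T)^{-1/2}\mathbf 1_{\{T<s\}}$ is integrable. This variable dominates the sequence to which we applied Fatou's lemma. Dominated convergence therefore gives $E[K_s]=q(s)$, and (8) becomes

$$p(s)=g(s)+E\big[(\bar\mu_s-\mu(s))K_s\big]. \tag{10}$$

Thus $|p-g|\le2Mq$, which halves the bound in (9). For constant drift, $\bar\mu_s=\mu(s)$ on $\{T<s\}$, so $p=g$. $\square$
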